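\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\oE}{\overline{\mathbb E}}
\newcommand{\calS}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\fD}{\underline\Delta}
\newcommand{\fmu}{\underline\mu}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Minimax Regret for Reinforcement Learning with Policy Advice in Arbitrary MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Policy Advice in Arbitrary MDPs}
\institute{}
\maketitle

\begin{abstract}
An agent given $m$ input policies can learn to match the best of them, with regret independent of the numbers of states and actions, provided that one policy attains the same, highest, average reward from every state. We remove this assumption. At each step we compare the agent with the highest average reward that an input policy offers from the current state. Over all finite MDPs in which the input policies have bias span at most $H$, the minimax regret in $T$ steps is $(1+o(1))\,c_mT/\log(T/H)$, where $c_2=1/e$, $c_3=2/e$, and $c_m=\log(m-1)$ for $m\ge4$. If from every state some input policy is optimal, it is $\widetilde\Theta((Hm)^{1/4}T^{3/4})$ for $m\ge3$. Finally, in every MDP the agent can compete with the worst-state value of the best advice with expected regret $\widetilde O(\sqrt{HmT})$, which is also optimal. Letting the best policy depend on the state therefore costs nothing, up to logarithms, as long as the benchmark is a single number.
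\end{abstract}

\section{Introduction}

A reinforcement learning agent in a large domain often starts with a few ready-made policies, such as controllers from earlier tasks or rules written by experts. Azar, Lazaric and Brunskill~\cite{azar} showed that with $m$ such policies the agent can match the best one up to a regret of order $\sqrt{mT}$ in $T$ steps, without resets and whatever the numbers of states and actions. Their algorithm, RLPA, rests on one assumption: a single input policy has the highest average reward from every state, and this reward is the same from every state. One advisor must be able to undo anything that the others do. Much advice is not like this. A walking controller is useless once the robot has fallen, and the best controller depends on where earlier attempts have left the robot. Trying one policy can then destroy the opportunity offered by another, so past measurements of a policy need not predict what it would earn now.

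Earlier guarantees for choosing among policies on one trajectory also assume ergodicity or a recovery property~\cite{talvitie,defarias}. Guarantees without such assumptions use a tabular model~\cite{liusu} or a class of models containing the truth~\cite{lattimore,leike}. This leaves open whether advice alone supports any learning in a general Markov decision process (MDP).

We show that it does, and we determine the optimal rates. Let $\mu^+(s)$ be the highest long-run average reward obtainable by committing to an input policy in state $s$, and let $H$ bound the bias spans of the input policies. We study the regret $\sum_t(\mu^+(s_t)-r_t)$, which is the regret of~\cite{azar} when their assumption holds.
\begin{enumerate}
\item Over all finite MDPs the minimax regret is $(1+o(1))\,c_mT/\log(T/H)$, with an explicit constant $c_m$. So the best advice from the current state can always be matched, at a rate that does not depend on the size of the MDP. The time needed is exponential in the inverse of the accuracy.
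\item If from every state some input policy is optimal, the minimax regret is $(Hm)^{1/4}T^{3/4}$ up to logarithmic factors, for $m\ge3$.
\item In every MDP the agent can earn $T\min_s\mu^+(s)-\widetilde O(\sqrt{HmT})$ in expectation, which is optimal up to logarithmic factors. The benchmark of RLPA is $\max_\pi\min_s\mu^\pi(s)$, where $\mu^\pi(s)$ is the average reward of $\pi$ from $s$. Ours is $\min_s\max_\pi\mu^\pi(s)$, which can be $1$ when the former is $0$.
\end{enumerate}
The upper bounds are Theorems~\ref{thm:general}--\ref{thm:complete}. They are attained by two algorithms that learn from rewards alone. The lower bounds are in Theorem~\ref{thm:lower} and hold for all learners, including those that use the states.

\section{Preliminaries}

An MDP has a state space $\calS$ and a set of actions. At step $t$ the agent observes $s_t$ and takes an action. A reward $r_t\in[0,1]$ and a state $s_{t+1}$ are then drawn from an unknown law that depends on $s_t$ and the action. The agent is given a set $\Pi$ of $m\ge2$ stationary policies and a horizon $T\ge2$. It cannot reset the state.

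Let $\mu^\pi(s)\in[0,1]$ be the expected long-run average reward of $\pi$ from $s$. In every finite MDP, whatever its chain structure, there is a bias function $\lambda^\pi$ such that
\begin{equation}\label{eq:bias}
\mu^\pi(s)=\E\big[\mu^\pi(s')\big],\qquad
\mu^\pi(s)+\lambda^\pi(s)=\E\big[r+\lambda^\pi(s')\big],
\end{equation}
where $(r,s')$ is the result of one step of $\pi$ from $s$~\cite[Sec.~8.2]{puterman}. We say that the instance has \emph{span at most $H$} if each $\lambda^\pi$, $\pi\in\Pi$, can be chosen with values in $[0,H]$. We take $H\ge2$. Every finite instance has finite span. Our upper bounds also hold on infinite state spaces whenever \eqref{eq:bias} does.

Put $\mu^+(s)=\max_{\pi\in\Pi}\mu^\pi(s)$. No learner can compete with $T\mu^+(s_1)$, because the first action may lead irreversibly to reward $0$ or to reward $1$. We therefore evaluate the advice along the agent's own trajectory. The \emph{regret} and the \emph{floor regret} are
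\begin{equation}\label{eq:regret}
\Delta=\sum_{t=1}^T\big(\mu^+(s_t)-r_t\big),\qquad
\fD=T\fmu-\sum_{t=1}^Tr_t,\qquad\text{where }\fmu=\min_{t\le T}\mu^+(s_t).
\end{equation}
Neither quantity charges the agent for opportunities that it has lost irreversibly. A bound on $\fD$ nevertheless gives an absolute guarantee, since $\fmu\ge\min_s\mu^+(s)$. Under Assumption~1 of~\cite{azar} the function $\mu^+$ is constant, and both quantities equal the regret defined there.

We call the advice \emph{complete} if $\mu^+(s)$ is the optimal average reward of the MDP from $s$, for every $s$. In that case $\Delta$ is a regret to the optimal policy. The constant in our main result is
\begin{equation}\label{eq:cm}
c_m=\max_{0<p\le1}\,p\log\frac{m-1}{p}=
\begin{cases}(m-1)/e,&m\le3,\\ \log(m-1),&m\ge4.\end{cases}
\end{equation}
Logarithms are natural and $x_+=\max(x,0)$. We write $\pi_t$ for the policy followed at step $t$. The $\sigma$-field $\F_t$ contains the history up to $s_t$, before $\pi_t$ is chosen, and $\G_t$ also contains $\pi_t$.

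\section{Algorithms}

Neither algorithm keeps statistics for individual policies. Each one decides only when to abandon the current policy, and then draws a replacement at random.

\begin{algorithm}[t]
\caption{Random Switching (RS)}\label{alg:rs}
\begin{algorithmic}[1]
\Require Policies $\Pi$, horizon $T$, span bound $H$
\State Let $\beta>0$ solve $2\beta^8e^\beta=T/H$. Set $\alpha=1/(2H\beta^4)$ and $\kappa=\alpha/\beta^3$
\State Set $\hmu_1=0$ and choose any $\pi_0\in\Pi$
\For{$t=1,\dots,T$}
\State $\rho_t=\kappa\exp(-\beta\hmu_t)$
\State With probability $\rho_t$ draw $\pi_t$ uniformly from $\Pi\setminus\{\pi_{t-1}\}$; otherwise $\pi_t=\pi_{t-1}$
\State Follow $\pi_t$ for one step and observe $r_t$
\State $\hmu_{t+1}=\hmu_t+\alpha(r_t-\hmu_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

RS (Alg.~\ref{alg:rs}) controls $\Delta$. It stays with a policy that earns $\mu$ for about $e^{\beta\mu}/\kappa$ steps. Suppose another policy typically offered $x$ more than the current one. A switch would find it with probability $1/(m-1)$, and the next stay would be $e^{\beta x}$ times longer. The stays must fit into $T$ steps, so $e^{\beta x}/(m-1)$ cannot be much larger than $1$ on average.

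\begin{algorithm}[t]
\caption{Descending Ceiling (DC)}\label{alg:dc}
\begin{algorithmic}[1]
\Require Policies $\Pi$, horizon $T$, budget $B\ge1$
\State Set $N=\lceil2m\log T\rceil+2$, $U=1$, $Z=0$, $T_0=0$
\For{$j=1,2,\dots$ while $T_{j-1}<T$} \textbf{\textit{(trial $j$)}}
\State $n_j=\min\{T_{j-1}+1,\lceil(T-T_{j-1})/3\rceil\}$, \ $T_j=T_{j-1}+n_j$
\State $\gamma_j=N(B+1)/n_j$, \ $k=0$
\For{$t=T_{j-1}+1,\dots,T_j$}
\If{$t=1$ or step $t-1$ was a failure} \textbf{\textit{(new episode)}}
\State Draw $\pi_t$ uniformly from $\Pi$
\Else
\State $\pi_t=\pi_{t-1}$
\EndIf
\State $U_t=U$, \ $\theta_t=U_t-2\gamma_j$
\State Follow $\pi_t$ for one step, observe $r_t$, and set $Z=(Z+\theta_t-r_t)_+$
\If{$Z\ge B$} \textbf{\textit{(failure)}}
\State $Z=0$, \ $k=k+1$
\State If $k=N$, set $U=U-\gamma_j$ and $k=0$ \textbf{\textit{(decrement)}}
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

DC (Alg.~\ref{alg:dc}) controls $\fD$. It maintains a nonincreasing \emph{ceiling} $U_t$, intended as an upper estimate of $\fmu$, and aims at a slightly lower \emph{target} $\theta_t$. An episode fails when its rewards fall short of the target by $B$, and $N$ failures in one trial lower the ceiling. Episodes continue across the ends of trials.

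The difficulty is that failures do not refute the ceiling. A policy may owe its high value of $\mu^\pi(s)$ to a small chance of reaching a very rewarding region, and fail almost every time it is tried. The ceiling can then drop far below $\fmu$. We will show that the rare successes pay for these errors in expectation. For this they must have time to pay, so the trials first grow and then shrink geometrically. There are $J=O(\log T)$ trials, and
\begin{equation}\label{eq:trials}
n_j\le T_{j-1}+1,\qquad 2n_j\le T-T_j+2 .
\end{equation}

\section{Regret Analysis}

We first prove one lemma about RS and three about DC, and then derive the regret bounds. For RS define
\begin{gather*}
x_t(\pi)=\beta\big(\mu^\pi(s_t)-\hmu_t\big),\qquad
d_t(\pi)=\beta\rho_t\big(1/\alpha-\beta\lambda^\pi(s_t)\big),\\
\Psi_t(\pi)=\exp\big(\beta\mu^\pi(s_t)-d_t(\pi)\big).
\end{gather*}
The potential $\Psi_t(\pi)/\kappa$ stands for the length of a stay with $\pi$. The small correction $d_t$ accounts for the lag of $\hmu_t$ behind the average reward.

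\begin{lemma}\label{lem:drift}
If $\beta\ge4$, then $0\le d_t(\pi)\le\beta^{-2}$ for all $\pi$, and
\[
\E\big[\Psi_{t+1}(\pi_t)\mid\G_t\big]\ge\Psi_t(\pi_t)\Big(1+\beta\rho_t\big(x_t(\pi_t)-\beta^{-2}\big)\Big).
\]
\end{lemma}
\begin{proof}
The first claim follows from $\beta H\le1/\alpha$ and $\rho_t\le\kappa$. Write $\pi=\pi_t$ and $y=\alpha\beta(r_t-\hmu_t)$. Then $|y|\le\alpha\beta\le1$ and $\rho_{t+1}=\rho_te^{-y}$. Since $1-\alpha\beta\le e^{-y}\le1-y+\alpha^2\beta^2$,
\begin{align*}
\frac{d_t(\pi)-d_{t+1}(\pi)}{\beta\rho_t}
&=\frac{1-e^{-y}}{\alpha}+\beta e^{-y}\lambda^\pi(s_{t+1})-\beta\lambda^\pi(s_t)\\
&\ge\beta\big(r_t-\hmu_t+\lambda^\pi(s_{t+1})-\lambda^\pi(s_t)\big)-\alpha\beta^2(1+H).
\end{align*}
By \eqref{eq:bias}, the conditional mean of the right side is at least $x_t(\pi)-\beta^{-2}$, and $\mu^\pi(s_{t+1})-\mu^\pi(s_t)$ has conditional mean zero. Hence $\log(\Psi_{t+1}(\pi)/\Psi_t(\pi))$ has conditional mean at least $\beta\rho_t(x_t(\pi)-\beta^{-2})$. Now use $e^z\ge1+z$.\qed
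\end{proof}

For DC put
\[
\epsilon=\frac{12H\log T}{B},\qquad\delta=\frac2{T^2},\qquad\ell_t=\mu^{\pi_t}(s_t)-\epsilon .
\]
We assume $\epsilon<1$, since Theorem~\ref{thm:floor} is trivial otherwise. A \emph{stretch} is a set of consecutive steps within one episode. Let $F$ be the event that $\sum_{t\in I}(\ell_t-r_t)\ge B$ for some stretch $I$.

\begin{lemma}\label{lem:noise}
$\Prob(F)\le\delta$.
\end{lemma}
\begin{proof}
Let $\eta=3\log T/B=\epsilon/(4H)$ and $w^\pi=1-\eta\lambda^\pi$, which takes values in $[1/2,1]$. Consider one step of $\pi$ from $s$ and put $y=\eta(\mu^\pi(s)-r)$. Since $1-\eta\le e^y\le1+y+\eta^2$, \eqref{eq:bias} gives
\begin{align*}
\E\big[e^yw^\pi(s')\big]&\le\E\big[1+y-\eta\lambda^\pi(s')\big]+\eta^2(1+H)\\
&\le w^\pi(s)+2\eta^2H\le w^\pi(s)e^{\eta\epsilon}.
\end{align*}
Fix a step $u$. The process $\exp\big(\eta\sum_{t=u}^v(\ell_t-r_t)\big)\,w^{\pi_u}(s_{v+1})$, $v\ge u-1$, stopped at the end of the episode containing $u$, is therefore a nonnegative supermartingale. It starts at a value at most $1$, so it reaches $e^{\eta B}/2$ with probability at most $2T^{-3}$. A union bound over $u$ completes the proof.\qed
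\end{proof}

After its update at step $t$, and before any reset, $Z$ is the maximum of $0$ and the sums $\sum_I(\theta-r)$ over stretches $I$ ending at $t$. Since $\theta_t\le1$, we have two facts.
\begin{itemize}
\item[(P1)] Every stretch $I$ satisfies $\sum_{t\in I}(\theta_t-r_t)\le B+1$.
\item[(P2)] If step $t$ is a failure, then $\theta_t>0$ and some stretch $I$ ending at $t$ satisfies $\sum_I(\theta-r)\ge B$. In particular, the ceiling stays positive.
\end{itemize}
Call step $t$ \emph{clean} if $\ell_{t'}>\theta_{t'}$ for all steps $t'\le t$ of its episode. By (P2), a failure at a clean step implies $F$. The next lemma uses this to show that failures remove almost none of a policy's expected excess over the target.

\begin{lemma}\label{lem:survive}
Fix $u\le v\le T$. Let $h$ be $\G_u$-measurable, with $\theta_t\le h$ whenever $u\le t\le v$ and $[u,t]$ is a stretch. For $t\in[u,v]$ set $Y_t=\ell_t-h$ if $u$ is clean, $[u,t]$ is a stretch, and $\ell>h$ throughout $[u,t]$. Otherwise set $Y_t=0$. Then
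\[
\E[Y_v\mid\G_u]\ge Y_u-\Prob(F\mid\G_u).
\]
\end{lemma}
\begin{proof}
Let $u\le t<v$ and $\ell'=\mu^{\pi_t}(s_{t+1})-\epsilon$. Suppose $Y_t>0$. If step $t$ is not a failure, then $Y_{t+1}=(\ell'-h)_+$. If it is a failure, then $h\ge\theta_t>0$, so $Y_{t+1}=0\ge\ell'-h-1$. In all cases,
\[
Y_{t+1}\ge\one\{Y_t>0\}(\ell'-h)-\one\{Y_t>0\text{ and step $t$ is a failure}\}.
\]
By \eqref{eq:bias}, the first term has conditional mean at least $Y_t$ given $\G_t$. The event in the second term occurs for at most one $t$. It implies $F$, because $Y_t>0$ makes step $t$ clean. Summing over $t$ proves the claim.\qed
\end{proof}

An episode that starts at a step $u$ of trial $j$ is \emph{promising} if
\[
\mu^+(s_u)-\epsilon\ge U_u-\gamma_j .
\]
A decrement in trial $j$ is caused by $N$ failures. Between the first and the $(N-1)$-th of them lie $N-2$ whole episodes, each of which starts in trial $j$ and fails before step $T_j$. Call the decrement \emph{wrong} if all these episodes are promising. A decrement that is not wrong leaves the ceiling above $\fmu-\epsilon$.

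Let $D_j$ be the total size of the wrong decrements in trial $j$. Let $X_j=(\ell_{T_j}-U_{T_j})_+$ if step $T_j$ is clean and its episode started in trial $j$, and let $X_j=0$ otherwise.

\begin{lemma}\label{lem:wrong}
$\E D_j\le\frac12\E X_j+(B+1)/T+\frac12n_j\delta$.
\end{lemma}
\begin{proof}
Suppose a promising episode starts at step $u$ of trial $j$, and let $S$ be the event that it contains step $T_j$. Apply Lemma~\ref{lem:survive} with $h=\theta_u$ and $v=T_j$. With conditional probability at least $1/m$, the policy drawn attains $\mu^+(s_u)$, and then $Y_u\ge\gamma_j$. On $S$ we have $U_{T_j}=U_u$, so $Y_{T_j}\le(2\gamma_j+X_j)\one_S$. Hence
\begin{equation}\label{eq:survive}
\Prob(S\mid\F_u)\ge\frac1{2m}-\frac{\E[X_j\one_S+\one_F\mid\F_u]}{2\gamma_j}.
\end{equation}

Fix $k\le n_j/N$. For $1\le i\le N-2$, let episode $(k,i)$ be the one that starts in trial $j$ right after failure number $(k-1)N+i$ of that trial, if it exists. Let $S_{k,i}$ be the event that it exists and contains step $T_j$. Let $A_i$ be the event that episodes $(k,1),\dots,(k,i)$ exist, are promising, and fail before step $T_j$. By \eqref{eq:survive} and Lemma~\ref{lem:noise},
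\[
\Prob(A_i)\le\Big(1-\frac1{2m}\Big)\Prob(A_{i-1})+\frac{\E[X_j\one_{S_{k,i}}]+\delta}{2\gamma_j},\qquad\Prob(A_0)=1 .
\]
Since $(1-\frac1{2m})^{N-2}\le1/T$,
\[
\gamma_j\Prob(A_{N-2})\le\frac{\gamma_j}T+\frac12\sum_{i=1}^{N-2}\big(\E[X_j\one_{S_{k,i}}]+\delta\big).
\]
If the $k$-th decrement of the trial occurs and is wrong, then $A_{N-2}$ holds. Sum over $k$, using that the events $S_{k,i}$ are disjoint and $\gamma_jn_j/N=B+1$.\qed
\end{proof}

\subsection{General Bound}

\begin{theorem}\label{thm:general}
Suppose $T/H$ is large enough that $\beta\ge4$. On every instance with span at most $H$, and from every initial state, RS satisfies
\[
\E\Delta\le\Big(c_m+\frac5{\sqrt\beta}\Big)\frac T\beta=(1+o(1))\,\frac{c_mT}{\log(T/H)},
\]
where $o(1)\to0$ as $T/H\to\infty$, uniformly in $m$.
\end{theorem}
\begin{proof}
For a sequence $f_t$ write $\oE f=\frac1T\sum_{t=1}^T\E f_t$. Put
\begin{gather*}
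x_t^+=\max_\pi x_t(\pi),\qquad\chi_t=\one\{x_t(\pi_{t-1})<x_t^+\},\\
z_t=x_t(\pi_t)-d_t(\pi_t)-\beta^{-2}.
\end{gather*}
The update of $\hmu$ gives $\sum_t(r_t-\hmu_t)=\hmu_{T+1}/\alpha\ge0$. Therefore
\begin{equation}\label{eq:tox}
\E\Delta\le(T/\beta)\,\oE x^+ .
\end{equation}
By \eqref{eq:bias},
\[
\E\sum_t\big(\mu^{\pi_t}(s_t)-r_t\big)=\E\sum_t\big(\lambda^{\pi_t}(s_{t+1})-\lambda^{\pi_t}(s_t)\big).
\]
The right side telescopes between switches, and the expected number of switches is at most $\kappa T=\beta e^\beta$. So it is at least $-H(1+\kappa T)\ge-2H\kappa T$. It follows that $\oE[x_t(\pi_t)]\ge-2\beta H\kappa=-\beta^{-6}$, and
\begin{equation}\label{eq:meanz}
\oE z\ge-3\beta^{-2}.
\end{equation}

We next follow the potential of the current policy. Note that $\rho_t\Psi_t(\pi)=\kappa e^{x_t(\pi)-d_t(\pi)}$. For a transition, Lemma~\ref{lem:drift} gives
\[
\E[\Psi_{t+1}(\pi_t)\mid\G_t]-\Psi_t(\pi_t)\ge\kappa e^{\beta^{-2}}\beta z_te^{z_t}.
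\]
For the choice of $\pi_t$ we have
\begin{align*}
\E[\Psi_t(\pi_t)\mid\F_t]-\Psi_t(\pi_{t-1})
&=\frac{\rho_t}{m-1}\sum_{\pi\ne\pi_{t-1}}\Psi_t(\pi)-\rho_t\Psi_t(\pi_{t-1})\\
&\ge\kappa e^{-\beta^{-2}}\frac{\chi_te^{x_t^+}}{m-1}-\frac{\kappa e^{\beta^{-2}}}{1-\kappa}\E[e^{z_t}\mid\F_t],
\end{align*}
because $\pi_t=\pi_{t-1}$ with conditional probability at least $1-\kappa$. The total increase of the potential is at most $e^\beta=\kappa T/\beta$. Sum both inequalities over $t$, divide by $\kappa T$, and multiply by $(1-\kappa)e^{-\beta^{-2}}\le1$. With $\beta'=(1-\kappa)\beta$ this gives
\begin{equation}\label{eq:budget}
\oE\big[e^z(\beta'z-1)\big]+(1-\kappa)e^{-2\beta^{-2}}\,\frac{\oE[\chi e^{x^+}]}{m-1}\le\frac1\beta .
\end{equation}

For every real $z$, we have $e^z(z-1)\ge-1$ and $z(e^z-1)\ge z_+^2$. Hence
\[
e^z(\beta'z-1)\ge-1+(\beta'-1)z_+^2+(\beta'-1)z .
\]
Since $\beta/2\le\beta'-1\le\beta$, inequalities \eqref{eq:meanz} and \eqref{eq:budget} yield
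\[
\frac\beta2\,\oE[z_+^2]+(1-\kappa)e^{-2\beta^{-2}}\,\frac{\oE[\chi e^{x^+}]}{m-1}\le1+\frac4\beta .
\]
Both terms on the left are nonnegative. As $\beta\ge4$ and $\kappa\le\beta^{-7}$, we obtain
\[
\oE[z_+]\le2/\sqrt\beta,\qquad\oE[\chi e^{x^+}]\le(m-1)e^{5/\beta}.
\]

Let $p=\oE\chi$. If $p>0$, Jensen's inequality and \eqref{eq:cm} give
\[
\oE[\chi x^+]\le p\log\frac{\oE[\chi e^{x^+}]}p\le c_m+\frac5\beta,
\]
and the final bound also holds if $p=0$. When $\chi_t=0$ we have $x_t^+=x_t(\pi_{t-1})$, so
\[
\oE[(1-\chi)x^+]\le\frac{\oE[x_t(\pi_t)_+]}{1-\kappa}\le\frac{2/\sqrt\beta+2\beta^{-2}}{1-\kappa}.
\]
Adding these bounds gives $\oE x^+\le c_m+5/\sqrt\beta$, and \eqref{eq:tox} proves the inequality. The asymptotic form follows from $\beta=\log(T/H)-O(\log\log(T/H))$ and $c_m\ge1/e$.\qed
\end{proof}

RS needs only a very loose bound on the span. If it is run with $\exp(\sqrt{\log T})$ in place of $H$, its regret is at most $(1+o(1))c_mT/\log T$ on every instance whose span is below that value.

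\subsection{Floor Bound}

\begin{theorem}\label{thm:floor}
For every $B\ge1$, on every instance with span at most $H$, and from every initial state, DC satisfies
\[
\E\fD\le\frac{12HT\log T}B+(B+1)J(3N+4)+5 .
\]
With $B=\max\{1,\sqrt{HT/(m\log T)}\}$ we have $\E\fD=O\big(\sqrt{HmT\log^3T}\big)$. If $\mu^+$ is constant, the same bounds hold for $\Delta$ with probability at least $1-2/T$.
\end{theorem}
\begin{proof}
We first count the reward earned above the ceiling. For each trial $j$, take the variables $Y_t$ of Lemma~\ref{lem:survive} with $u=T_j$ and $h=U_{T_j}$. This is allowed for every $v\ge T_j$, since the ceiling never rises. Let $Y^j_t=Y_t$ if the episode containing $T_j$ started in trial $j$, and $Y^j_t=0$ otherwise. Then $Y^j_{T_j}=X_j$, and the lemma gives
\begin{equation}\label{eq:surplus}
\E\sum_{t=T_j}^TY_t^j\ge(T-T_j+1)(\E X_j-\delta).
\end{equation}

The nonempty sets $W_j=\{t:Y^j_t>0\}$ are stretches in different episodes, and $\sum_{j,t}Y^j_t\le T$. On $W_j$ we have $\ell_t\ge\theta_t+Y^j_t$. Outside $F$, this gives $\sum_{W_j}r_t\ge\sum_{W_j}(\theta_t+Y^j_t)-B$. If there are $K$ episodes, the remaining steps form at most $K+J$ stretches, and (P1) applies to each. On $F$ we instead apply (P1) to each episode. In both cases,
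\begin{equation}\label{eq:rewards}
\sum_tr_t\ge\sum_t\theta_t+\sum_{j,t}Y^j_t-(B+1)(K+2J)-T\one_F .
\end{equation}
Here $\sum_t\theta_t=\sum_tU_t-2JN(B+1)$. Also $K\le N(Q+J)$, where $Q$ is the number of decrements. Thus a decrement in trial $j$ costs $N(B+1)=n_j\gamma_j$ in \eqref{eq:rewards}.

Let $U^*$ be the ceiling just after the last decrement that is not wrong, with $U^*=1$ if there is none. Then $U^*\ge\fmu-\epsilon$. Consider a decrement at step $u$ of trial $j$.
\begin{itemize}
\item If it is that decrement or an earlier one, it contributes $u\gamma_j$ to $\sum_t(U_t-U^*)$. By \eqref{eq:trials}, $u\ge n_j$, so this covers its cost.
\item Otherwise it is wrong and contributes $-(T-u)\gamma_j$. By \eqref{eq:trials}, $T-u+n_j\le2(T-T_j+1)$.
\end{itemize}
Therefore
\[
\sum_tU_t-QN(B+1)\ge T(\fmu-\epsilon)-2\sum_j(T-T_j+1)D_j .
\]
Substituting into \eqref{eq:rewards}, we get
\begin{equation}\label{eq:pathwise}
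\fD\le\epsilon T+(B+1)J(3N+2)+T\one_F+\sum_j\Big(2(T-T_j+1)D_j-\sum_tY^j_t\Big).
\end{equation}
Take expectations and use Lemma~\ref{lem:wrong} and \eqref{eq:surplus}. The terms containing $\E X_j$ cancel, and the $j$-th bracket has mean at most $2(B+1)+2Tn_j\delta$. These bounds sum to $2J(B+1)+4$. Since $T\delta\le1$, the first claim follows. The second follows from $J=O(\log T)$, $N=O(m\log T)$ and $\fD\le T$.

Finally, suppose $\mu^+$ is constant. A policy with $\mu^\pi(s)=\mu^+$ keeps this value almost surely while it is followed, by \eqref{eq:bias}. Outside $F$, a promising episode that draws such a policy cannot fail within its trial. A wrong decrement then requires $N-2$ consecutive draws to miss. By a union bound this has probability at most $T(1-1/m)^{N-2}\le1/T$. So with probability at least $1-2/T$, the event $F$ fails and all $D_j$ vanish, and \eqref{eq:pathwise} gives the bound.\qed
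\end{proof}

This proof and Lemmas~\ref{lem:noise}--\ref{lem:wrong} use \eqref{eq:bias} only with ``$\le$'' in place of ``$=$''. Those inequalities hold for any policy if we replace $(\mu^\pi,\lambda^\pi)$ by $(0,0)$. So Theorem~\ref{thm:floor} applies to every subset of $\Pi$, with $\mu^+$ and $H$ computed over that subset. In particular it covers the setting of RLPA, where only the span of the best policy matters. With $B$ tuned to $H$, the dependence on that span is $\sqrt H$ rather than $H$. The choice $B=\max\{1,\sqrt{T/m}\}$ needs no knowledge of the span and gives $\widetilde O(H\sqrt{mT})$.

\subsection{Bound for Complete Advice}

In a weakly communicating MDP the optimal average reward is constant, so complete advice gives $\E\Delta=\widetilde O(\sqrt{HmT})$. In a general MDP the optimal average reward can drift, and the rate changes.

\begin{theorem}\label{thm:complete}
Suppose the advice is complete and the span is at most $H$. Restart DC every $n=\lceil\sqrt{HmT\log^3T}\rceil$ steps, tuning each run to its length as in Theorem~\ref{thm:floor}. Then
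\[
\E\Delta=O\big((Hm\log^3T)^{1/4}\,T^{3/4}\big).
\]
\end{theorem}
\begin{proof}
We may assume $n\le T$, since otherwise the claim is trivial. No action increases the optimal average reward in expectation~\cite[Sec.~9.1]{puterman}. So $g_t=\mu^+(s_t)$ is a supermartingale in $[0,1]$. Write $g_{t+1}=g_t-e_t+\xi_t$, where $e_t\ge0$ is $\F_t$-measurable and $\E[\xi_t\mid\F_t]=0$. Then $\sum_t\E e_t\le1$. Moreover $\E(1-g_{t+1})^2\ge\E(1-g_t)^2+\E\xi_t^2$, so $\sum_t\E\xi_t^2\le1$.

There are $K\le2T/n$ runs. For a run $W$ that starts at step $u$, Doob's $L^2$ inequality gives
\begin{align*}
\E\sum_{t\in W}\big(g_t-\min_Wg\big)&\le n\,\E\big[g_u-\min_Wg\big]\\
&\le n\Big(\sum_{t\in W}\E e_t+2\Big(\sum_{t\in W}\E\xi_t^2\Big)^{1/2}\Big).
\end{align*}
By Cauchy--Schwarz, the sum over the runs is at most $n(1+2\sqrt K)=O(\sqrt{nT})$. By Theorem~\ref{thm:floor}, applied conditionally on the start of each run, the expected floor regrets sum to $O(T\sqrt{Hm\log^3T/n})$. The choice of $n$ balances the two terms.\qed
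\end{proof}

\section{Lower Bounds}

We build the hard instances from simpler ones. A \emph{prototype} is a finite MDP with $m$ actions and finitely many reward values, whose input policies are the $m$ constant policies, and in which \eqref{eq:bias} holds with $\lambda^\pi=0$. Its initial state may be random. A learner is \emph{blind} if it sees only its own actions and rewards. Put $L=\lfloor H/2\rfloor$ and $n=\lfloor T/L\rfloor$.

\begin{lemma}\label{lem:reduction}
Consider a family of prototypes with common sets of states and reward values. Suppose every blind learner has expected $n$-step regret at least $R$ on some member. Then every learner has $\E\Delta\ge L(R-2)$ over $T$ steps on some finite instance with span at most $H$. If $\mu^+$ is constant in the prototypes, it is constant in this instance. If it is a martingale under every action, the advice in this instance is complete.
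\end{lemma}
\begin{proof}
First we hide the states. Give each state a tag in $\{1,\dots,K\}$, drawn uniformly and independently at every step, and rename the tagged states by a uniformly random bijection. Condition on the event that the first $n+1$ tags are distinct. Every visited state is then new, so its name is uniform among the unused names, whatever the underlying state. A blind learner can therefore simulate any given learner by supplying these names itself. The event fails with probability at most $(n+1)^2/K$. So for large $K$ the given learner has expected regret at least $R-1$ for some prototype, bijection and initial state.

Next we slow down time. Use states $(s,y,i)$, where $s$ is a renamed state, $y$ is $0$ or a reward value, and $1\le i\le L$. Start with $y=0$ and $i=1$. The reward in $(s,y,i)$ is $y$. For $i<L$, every action leads to $(s,y,i+1)$. For $i=L$, the action is applied to $s$, producing a reward $y'$ and a state $s'$, and the next state is $(s',y',1)$. Equation \eqref{eq:bias} holds with average reward $\mu^\pi(s)$ and bias
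\[
L+(L-i+1)\big(y-\mu^\pi(s)\big)\in[0,2L].
\]

A learner for this MDP induces a learner for the renamed prototype. Its regret over the first $Ln$ steps is at least $L$ times the induced regret, and the remaining steps contribute at least $-L$. Constancy of $\mu^+$ is preserved. Finally, each action of a prototype has mean reward at most $\mu^+(s)$. If $\mu^+$ is a martingale under every action, no policy can therefore have a higher average reward.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $T\ge CHm$. For every learner there are finite instances with span at most $H$ such that:
\begin{itemize}
\item[(a)] $\E\Delta\ge(1-o(1))\,c_mT/\log(mT/H)$, where $o(1)\to0$ as $T/H\to\infty$, uniformly in $m$;
\item[(b)] $\mu^+$ is constant, the advice is complete, and $\E\fD=\E\Delta\ge c\sqrt{HmT}$;
\item[(c)] if $m\ge3$, the advice is complete and $\E\Delta\ge c\,(Hm)^{1/4}T^{3/4}/\sqrt{\log T}$.
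\end{itemize}
\end{theorem}
\begin{proof}
We have $L=\Theta(H)$ and $n=\Theta(T/H)$. By taking $C$ large, we may assume that $n\ge m$ and that $n$ is large. In each case we bound the regret of blind learners and apply Lemma~\ref{lem:reduction}. A \emph{switch} is a step whose action differs from the previous action, which is stored in the state and is initially arbitrary.

\smallskip
\emph{Part (a).} Let $p$ attain the maximum in \eqref{eq:cm}. Put $q=p/(m-1)$ and $k=\lceil\log(n\log n)/\log(1/q)\rceil$. A state consists of a level $j\in\{0,\dots,k\}$, the previous action, and a secret $\sigma$. The secret is drawn afresh at each step. It equals each action other than the previous one with probability $q$, and is empty with probability $1-p$.

The level starts at $0$. Repeating the previous action keeps the level, playing $\sigma$ moves it to $\min\{j+1,k\}$, and any other action moves it to $0$. The reward is the new level divided by $k$. A constant policy earns its first reward forever, so this is a prototype, and
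\[
\mu^+(s_t)-r_t=\big(j_t+\one\{\sigma_t\text{ is nonempty},\ j_t<k\}-j_{t+1}\big)/k .
\]
Summing over $t$ gives $\E\Delta\ge\frac pk\sum_t\Prob(j_t<k)-1$.

Each switch of a blind learner finds the secret with conditional probability $q$. Reaching level $k$ requires $k$ consecutive switches to do so. This has probability at most $nq^k\le1/\log n$. Since $p\log(1/q)=c_m$ and $1/q\le em$,
\[
\E\Delta\ge\Big(1-\frac1{\log n}\Big)\frac{c_mn}{\log(emn\log n)}-1 .
\]
Part (a) follows from Lemma~\ref{lem:reduction}.

\smallskip
\emph{Part (b).} Bernoulli bandits are prototypes with one state. For $n\ge m$, every learner has expected regret $\Omega(\sqrt{mn})$, relative to the best mean, on some $m$-armed Bernoulli bandit~\cite[proof of Thm.~5.1]{auer}.

\smallskip
\emph{Part (c).} Let $\Lambda=\log n$. We need regret $\Omega(m^{1/4}n^{3/4}/\sqrt\Lambda)$. If $n<m\Lambda^2$, this follows from (b). Otherwise put
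\[
w=\lceil16\sqrt{n/m}\,\rceil,\qquad\nu=\frac\Lambda{mw},\qquad\Gamma=\frac1{40\sqrt{w\Lambda}},
\]
so that $16\Lambda\le w\le n$. A state consists of a baseline $b_t$, a quality bit, the previous action, and a secret action. The secret is drawn afresh and uniformly from the other $m-1$ actions.

The baseline starts at $b_1=1/2$ and follows $b_{t+1}=b_t+\Gamma\xi_t$. The $\xi_t$ are independent, equal to each of $\pm1$ with probability $\nu$, and zero otherwise. The baseline is frozen once $|b_t-1/2|\ge1/4$. The quality starts at $0$ and changes only at a switch, where it becomes $1$ if the secret is played and $0$ otherwise. Let $q_t$ be its value after the action at step $t$. The reward is Bernoulli with mean $y_t=b_t-\Gamma(1-q_t)\in[1/5,4/5]$.

This is a prototype in which $\mu^+(s_t)=b_t$ is a martingale under every action, and $\E\Delta=\Gamma\sum_t\Prob(q_t=0)$. It suffices to show that $\Prob(q_t=0)\ge1/218$ for every $t$. The idea is that a successful switch looks like an unsuccessful one followed by a rise of the baseline.

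Fix $t$. An \emph{outcome} lists $\xi_1,\dots,\xi_{2n}$ and the actions, qualities and rewards of steps $1,\dots,t$. The variables $\zeta_i=(r_i-y_i)/(y_i(1-y_i))$ are martingale differences bounded by $5$. Call an outcome \emph{typical} if:
\begin{itemize}
\item[(i)] all partial sums of $\Gamma\xi_1,\dots,\Gamma\xi_{2n}$ have absolute value at most $1/8$;
\item[(ii)] any $w$ consecutive increments $\xi_i$ include at most $8\Lambda$ nonzero ones;
\item[(iii)] $\sum_{i\in I}\zeta_i\le5\sqrt{6w\Lambda}$ for every interval $I\subseteq[1,t]$ of length at most $w$.
\end{itemize}
By Kolmogorov's inequality, (i) fails with probability at most $256n\nu\Gamma^2\le1/1600$. By a Chernoff bound, (ii) fails with probability at most $2n(e/8)^{8\Lambda}\le2n^{-7}$. By Azuma's inequality, (iii) fails with probability at most $1/n$. So typical outcomes have probability at least $1/2$.

Take a typical outcome with $q_t=1$, and let $\tau\le t$ be its last switch. By (ii), at least $w/2$ indices $u\in[\tau,\tau+w-1]$ have $\xi_u=0$. For each such $u$, form a new outcome by setting $\xi_u=1$ and $q_\tau=\dots=q_t=0$, while keeping the actions and rewards. By (i), the baseline is never frozen in either outcome. So the mean reward drops by $\Gamma$ on $I=[\tau,\min\{u,t\}]$ and is unchanged at the other steps up to $t$.

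The learner is blind, so its action probabilities are unchanged. The ratio of the new probability to the old one is therefore
\[
(m-2)\,\frac\nu{1-2\nu}\prod_{i\in I}(1-\Gamma\zeta_i)\ge\frac{(m-2)\nu}2 .
\]
Here we used (iii) and $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. They bound the logarithm of the product below by $-\sqrt6/8-1/64>-\log2$.

Each new outcome arises in at most $8\Lambda+1\le9\Lambda$ ways. Indeed, its actions determine $\tau$, and $u$ must index one of its nonzero increments in $[\tau,\tau+w-1]$. Hence
\[
9\Lambda\,\Prob(q_t=0)\ge\frac{w(m-2)\nu}4\,\Prob(q_t=1,\text{ typical})\ge\frac\Lambda{12}\Big(\frac12-\Prob(q_t=0)\Big),
\]
which gives $\Prob(q_t=0)\ge1/218$.\qed
\end{proof}

Theorems~\ref{thm:general} and~\ref{thm:lower}(a) give the minimax regret with its leading constant whenever $\log m=o(\log(T/H))$, and in particular for every fixed $m$. Parts (b) and (c) match Theorems~\ref{thm:floor} and~\ref{thm:complete} up to logarithmic factors. The instances in (a) and (c) grow with $T$. They limit guarantees that are independent of the number of states, and do not exclude faster rates on a fixed MDP.

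\section{Computational Complexity}

Both algorithms store a constant number of scalars and the index of the current policy. A step takes one evaluation of that policy, a constant number of arithmetic operations, and at most one draw of a random index. No planning or maximization over $\Pi$ is needed.

The state is used only as the input of the current policy. Taking histories as states, the upper bounds therefore extend to partially observed environments and to advisors with memory, whenever \eqref{eq:bias} holds with bounded span.

\section{Related Work}

The closest work is that of Azar, Lazaric and Brunskill~\cite{azar}. We take from it the problem, the use of the bias span, and the rule of abandoning a policy whose rewards fall short of a promised level. Earlier, Talvitie and Singh~\cite{talvitie} selected among policies in ergodic MDPs. De Farias and Megiddo~\cite{defarias} allowed general reactive environments. They compare the agent with the rewards that each expert earned while it was being followed, and need a flexibility assumption to identify these with the expert's value. Ryabko and Hutter~\cite{ryabko} use a related recovery condition. Recently, Hira et al.~\cite{hira} obtained $O(\sqrt{T\log T})$ regret for Markovian bandits with unobserved states, given a bound on the bias spans. We know of no earlier bound on either regret in \eqref{eq:regret} that holds in general MDPs independently of their size.

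For tabular weakly communicating MDPs, the optimal leading term of the regret is known and grows with the numbers of states and actions~\cite{jaksch,boone,zamir}. Multichain MDPs have been studied with a generative model~\cite{zurek}. Evaluating the benchmark along the agent's own trajectory is standard in discounted problems~\cite{lattimore,leike,liusu}. The statewise maximum of the values of several policies is used in transfer and imitation learning~\cite{barreto,cheng,hussing}, through learned value functions. Our algorithms compete with its average-reward analogue without learning any function of the state.

Several of our tools have precedents. Probabilities that depend exponentially on payoffs appear in distributed learning in games~\cite{marden}, and adaptive targets appear in aspiration learning~\cite{karandikar}. The potential in Lemma~\ref{lem:drift} is in the spirit of Mertens and Neyman~\cite{mertens}. Discarding an arm for a fresh random one is standard for bandits with infinitely many arms~\cite{berry}, where the arms have fixed means drawn from a fixed law. The statistic $Z$ is Page's CUSUM~\cite{page}, and Lemma~\ref{lem:noise} is a Lundberg-type ruin bound. Periodic restarts are used for nonstationary bandits in~\cite{besbes}. In Lemma~\ref{lem:reduction}, hiding states behind random names follows lower bounds for rich observations~\cite{sekhari}, and slowing down time is analogous to the construction in~\cite{jaksch}.

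\section{Future Work and Conclusion}

Our bounds are attained by different procedures. RS keeps exploring because a better opportunity may appear at any time, while DC settles down because exploring can destroy the policy it has found. It remains to determine how well one algorithm can control $\Delta$ and $\fD$ together. It would also be useful to remove the logarithmic gaps in Theorems~\ref{thm:floor} and~\ref{thm:complete}, and to settle the case $m=2$ for complete advice.

We have shown that policy advice supports learning without any recurrence assumption, at rates independent of the numbers of states and actions. The worst-state value of the best advice can be matched with regret $\widetilde O(\sqrt{HmT})$. Its value from the current state can also be matched, and the minimax cost of doing so is $(1+o(1))\,c_mT/\log(T/H)$.

\end{document}
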